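# Rebuy-Proof Refund Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers a menu of prices and refunds for one item to one buyer, who learns her value only after purchase. We ask what such a menu can earn if the buyer, having returned the item, may buy from the same menu again. We assume discrete distributions, no production or return costs, and a value that stays the same across purchases. For arbitrary buyer types, no deterministic menu earns more than $2+\ln(1+\sqrt{2/e})\approx 2.62$ times the better of the optimal no-refund price and the optimal full-refund price. This constant is tight, even for stochastically ordered types. For randomized menus the ratio is at most $2.76$, whereas without rebuying it is unbounded. We also show that $\Theta(1/\varepsilon)$ options are sufficient, and in the worst case necessary, for a deterministic menu to earn a $1-\varepsilon$ fraction of the optimal deterministic revenue. Finally, for ordered types, rebuying makes the optimal deterministic menu NP-hard to compute, and we give a fully polynomial-time approximation scheme.

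**Keywords:** Refund menus · Sequential screening · Buy-many mechanisms · Simple versus optimal mechanisms.

## 1 Introduction

Suppose an online store lists a jacket at 100 dollars with a full refund, and at 80 dollars as a final sale. The menu is meant to separate shoppers who are unsure of the fit from those who are confident. But an unsure shopper need never pay 100 dollars. She can order the refundable jacket, try it on, and send it back. If it fits, she then orders the final-sale jacket.

The theory of refund menus leaves this strategy out. In its classical application, airline tickets [8], the omission is harmless, because the advance fare is gone by the time the traveler knows her plans. Alaei, Chawla, Huang, Makhdoumi and Malekian [1] study these menus as return policies for online retail. For ordered buyer types, they bound the size of the optimal deterministic menu and compute it in polynomial time. In retail, however, the buyer learns by handling the item, and the listing is still there afterwards. What is a refund menu worth to a seller who cannot stop her from coming back?

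We study **revenue maximization over refund menus when the buyer can return and rebuy**. We keep the discrete model of [1] and add only this possibility. Its effect is exactly one constraint on the menu: no refund may exceed any price. We call such menus *rebuy-proof*.

**Two simple policies.** Our main result is that rebuying removes all but a constant factor of the advantage of menus. Let $B$ be the larger of the revenues of the best no-refund price and the best full-refund price. For arbitrary buyer types, every deterministic rebuy-proof menu earns at most $\gamma B$, where
$$\gamma=2+\ln\left(1+\sqrt{2/e}\right)=2.619\ldots$$
No smaller constant works, even when buyer types are ordered and item types are both ordered and uniform (Theorem 2). Without rebuying, the ratio comes arbitrarily close to $k$ with $k$ ordered item types (Proposition 1). For randomized refunds we prove the bound $2.76B$ (Theorem 3). We do not determine where in $[\gamma,2.76]$ the randomized constant lies.

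**Menu size.** The menu size bounds of [1] grow with the number of values or item types. Without rebuying, growth is unavoidable even for a constant approximation. With rebuying, and for arbitrary types, one option earns $3/5$ of the optimal deterministic revenue, and $O(1/\varepsilon)$ options earn a $1-\varepsilon$ fraction of it. The latter rate is optimal for deterministic menus (Theorems 4 and 5).

**Computation.** The constraint links the two ends of the menu, and this makes exact optimization harder. Finding the best deterministic rebuy-proof menu is NP-hard, even with ordered buyer types and ordered item types (Theorem 6). For ordered buyer types we give a fully polynomial-time approximation scheme (Theorem 7).

### 1.1 Related literature

Refund menus are the sequential screening contracts of Courty and Li [8]. Li and Shi [14] study when randomization improves them. Several papers explain why sellers use simpler contracts. Their reasons include ex post participation constraints [13, 3], robustness to the buyer's information [11, 17], and endogenous learning [15]. Deb and Said [9] let buyers postpone contracting with a seller who has limited commitment. Our seller is Bayesian and fully committed, and the difficulty is that one contract can be used to learn the value before signing another. We know of no earlier analysis of this constraint.

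The closest work is on buy-many mechanisms [4, 7]. Chawla, Rezvan, Teng and Tzamos [6] show that item pricing is a $5.4$-approximation to the best buy-many mechanism for a unit-demand buyer with ordered items. In that literature the buyer knows her values from the start and repeats purchases to combine lotteries, so the constraint does not bind on deterministic unit-demand menus. Here it binds on deterministic menus for a single item. We borrow the idea of controlling a menu through the cheapest way to obtain each basic outcome. Our benchmark is modeled on the better-of-two guarantee of [2].

Papadimitriou, Pierrakos, Psomas and Rubinstein [16] prove NP-hardness for deterministic two-period mechanisms with two items, ex post participation and unordered types. Our hardness result concerns one item and ordered types, where the problem without rebuying is tractable [1].

## 2 Problem Formulation

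**Buyer types and values.** A risk-neutral buyer has a private type $t$, drawn from a known distribution on a finite set. Her value $v\ge0$ is drawn from a finitely supported distribution $G_t$ with mean $\mu_t$. She observes $v$ when she first receives the item, and it never changes. Production and returns are costless, and ties are broken in the seller's favor. Types are *ordered* if the $G_t$ are totally ordered by first-order stochastic dominance. We assume this only where we say so.

**Benchmarks.** The best no-refund price and the best full-refund price earn
$$\mathrm{NR}=\max_p\,p\Pr[\mu_t\ge p],\qquad \mathrm{FR}=\max_p\,p\Pr[v\ge p].$$
We write $B=\max\{\mathrm{NR},\mathrm{FR}\}$ and assume $B>0$.

### 2.1 Refund menus and rebuying

A *menu* $M$ is a finite nonempty set of options $(p_i,R_i)$. A buyer who picks option $i$ pays $p_i$ and receives the item. She then sees $v$ and the refund $R_i\ge0$, an independent, finitely supported random variable. She either keeps the item or returns it for $R_i$. The menu is *deterministic* if every $R_i$ is constant.

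The *fee* of option $i$ is $p_i-\mathbb E R_i$. We require it to be nonnegative, since otherwise repeated returns would earn the buyer unbounded profit. We write $\mathrm{Rev}(M)$ for the expected net payment when the buyer may purchase at most once. Types that do purchase are called *active*.

Under *rebuying*, the buyer may purchase from $M$ again after each return, with a fresh draw of the refund. She may use any strategy with a finite expected number of purchases.

**Definition 1.** A menu is *rebuy-proof* if $R_i\le p_j$ with probability one for all $i,j$.

The following theorem, proved in the appendix, justifies the name.

**Theorem 1.** *For every menu $M$ there is a rebuy-proof menu $M'$ with no more options, deterministic if $M$ is, such that the revenue of $M$ under rebuying equals $\mathrm{Rev}(M')$. If $M$ is rebuy-proof, one can take $M'=M$.*

From now on the buyer therefore purchases at most once. We write $\mathrm{Opt}$ for the supremum of $\mathrm{Rev}(M)$ over deterministic rebuy-proof menus. A single deterministic option is always rebuy-proof, so $\mathrm{Opt}\ge B$.

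### 2.2 A tariff formulation

A deterministic option acts as a two-part tariff on the probability of keeping the item (compare [12]). Under a deterministic menu, the cheapest way to keep the item with probability $s$ costs
$$Y(s)=\min_i\,\{p_i-R_i+R_i s\},\qquad s\in[0,1].$$
This *tariff* is concave, nondecreasing and piecewise linear. Its slopes $\rho=Y'$ are refunds, $a=Y(0)$ is the smallest fee, and $Y(1)$ is the smallest price.

Let $v_t(\cdot)$ be the nonincreasing quantile function of $G_t$, and let $W_t(s)=\int_0^s v_t(u)\,du$. An active type chooses $s_t$ to maximize $W_t(s)-Y(s)$. She keeps the item on her top $s_t$ quantiles and pays $Y(s_t)\le W_t(s_t)\le\mu_t$.

If $Y(1)=0$, the revenue is zero. Otherwise we may rescale money so that $Y(1)=1$, and we call the menu *normalized*. A normalized rebuy-proof menu has $0\le\rho\le1$.

### 2.3 Ordered item types

Our lower bounds and algorithms use the ordered item types model of [1], with indices running from best to worst. There are $k\ge2$ item types with probabilities $\pi_j>0$, and $m$ buyer types. The value $v(i,j)$ of buyer type $i$ for item type $j$ is nonincreasing in both arguments. Let $F_i$ be the total probability of buyer types $1,\dots,i$, with $F_0=0$.

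A *price vector* is a vector $r_1\ge\dots\ge r_k\ge0$, with partial sums $y_j=\sum_{l\le j}\pi_lr_l$. Facing $r$, type $i$ selects the largest $j\in\{0,\dots,k\}$ that maximizes $\sum_{l\le j}\pi_lv(i,l)-y_j$. She keeps items $1,\dots,j$ and pays $y_j$. Let $n_j$ be the number of types that keep item $j$. A *block* is a maximal interval of items on which $n_j$ is constant. The next lemma is also proved in the appendix.

**Lemma 1.** *(a) The types that keep item $j$ are $1,\dots,n_j$, so $r$ earns $\mathrm{Rev}(r)=\sum_j\pi_jr_jF_{n_j}$. If $J$ is a suffix of a block with $n_j=n\ge1$, then*
$$\sum_{j\in J}\pi_jr_j\le\sum_{j\in J}\pi_jv(n,j).\tag{1}$$
*(b) Deterministic menus and price vectors can be converted into each other in polynomial time, preserving revenue. The same holds for deterministic rebuy-proof menus and price vectors with $r_2\le y_k$.*

**Staircase instances.** Fix $\pi$ and a positive price vector $r$. In the associated *staircase instance*, a buyer of type $\theta\in\{1,\dots,k\}$ values item $j$ at $r_j$ if $j\le\theta$, and at $0$ otherwise. Buyer types and item types are ordered, with $\theta=k$ the best buyer type. Under $r$, every type pays her whole expected value $y_\theta$. Writing $h_j=\Pr[\theta\ge j]$, we have
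$$\mathrm{Rev}(r)=\mathbb E\mu_\theta=\sum_j\pi_jr_jh_j,\qquad \mathrm{NR}=\max_j h_jy_j,\qquad \mathrm{FR}=\max_j r_j\sum_{l\le j}\pi_lh_l.\tag{2}$$

## 3 No refund or full refund

We first record how much a menu can gain when rebuying is impossible.

**Proposition 1.** *For every $k\ge2$ and $H>1$, there is an instance with ordered buyer types and $k$ ordered item types in which some deterministic menu has $\mathrm{Rev}(M)\ge(1-1/H)\,kB$.*

*Proof.* Take the staircase instance with $\pi_j=cH^{2j}$, $r_j=H^{-j}$ and $h_j=H^{1-j}$, where $c$ normalizes $\pi$. By (2), the revenue is $kcH$, while NR and FR are both at most $cH/(1-1/H)$. ∎

### 3.1 The tight ratio for deterministic menus

**Theorem 2.** *For arbitrary buyer types, $\mathrm{Opt}\le\gamma B$, where $\gamma=2+\ln(1+\sqrt{2/e})$. No smaller constant is valid, even for ordered buyer types and uniformly distributed, ordered item types.*

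The main idea is to track the total probability that the item is kept. If full-refund prices earn little, a large revenue requires selling at low values, so this probability must be large. If no-refund prices earn little, few buyers can afford a high keep probability, so it must be small. Rebuy-proofness puts the two bounds on the same scale.

Fix a normalized deterministic rebuy-proof menu, and define
$$q(s)=\frac{\Pr[t\text{ is active and }s_t\ge s]}{B},\qquad N(s)=\int_0^sq,\qquad L(s)=\int_s^1q\rho,\qquad Z(s)=e^{-L(s)}.$$
Put $Q=N(1)$, so that the item is kept with probability $BQ$. Every type counted by $q(s)$ has $\mu_t\ge Y(s)$. Hence
$$q(s)Y(s)\le1\tag{3}$$
and
$$\mathrm{Rev}(M)/B=aq(0)+L(0)\le1+L(0).\tag{4}$$
If $Q\le1$, then $L(0)\le1$ and the revenue is at most $2B$. We assume $Q>1$ from here on. The first lemma uses only the bound on NR.

**Lemma 2.** $\int_0^1Z\,dN\le1$.

*Proof.* By (3), $L(s)\le\int_s^1Y'/Y=-\ln Y(s)$ for $s>0$. Thus $Z\ge Y$ on $[0,1]$. Since $Z'=Zq\rho$ and $Z(1)=Y(1)=1$, for every $s$ we have
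$$\int_s^1(Zq-1)\rho=Y(s)-Z(s)\le0.$$
Let $\bar s$ be the first point at which $Y=1$. Then $\rho>0$ before $\bar s$ and $\rho=0$ after it. On $[0,\bar s)$, the function $1/\rho$ is a positive nondecreasing step function, and hence a nonnegative combination of indicators of intervals $[s,\bar s)$. The same combination of the displayed inequalities gives $\int_0^{\bar s}(Zq-1)\le0$. On $[\bar s,1]$ we have $Z=Y=1$, so $Zq\le1$ by (3). ∎

The second lemma uses only the bound on FR. Let $\psi(x)=1+\ln x$ for $0<x\le1$, and $\psi(x)=x$ for $x\ge1$.

**Lemma 3.** $N(s)\le\psi(QZ(s))$ *for all $s\in[0,1]$.*

*Proof.* We first show that for every active type $t$ and every $\tau\in[0,1]$,
$$\int_0^{s_t}\min\{\rho,\tau\}\le\int_0^{s_t}\min\{v_t,\tau\}.\tag{5}$$
Let $u=\min\{s_t,\Pr[v>\tau\mid t]\}$. The right side equals $\tau u+W_t(s_t)-W_t(u)$. By optimality of $s_t$, this is at least $\tau u+Y(s_t)-Y(u)$, which is at least the left side.

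Average (5) over types, counting inactive types as zero, and divide by $B$. This gives
$$\int_0^1q\min\{\rho,\tau\}\le\frac1B\int_0^\tau\Pr[\text{item kept and }v>x]\,dx\le\int_0^\tau\min\{Q,1/x\}\,dx.$$
Now let $\tau$ be a one-sided derivative of $Y$ at $s$. Since $\rho$ is nonincreasing, the left side equals $\tau N(s)+L(s)$. Since $\tau\le1$,
$$L(s)\le\int_0^1\bigl(\min\{Q,1/x\}-N(s)\bigr)^+dx=\begin{cases}1+\ln Q-N(s)&\text{if }N(s)\le1,\\ \ln(Q/N(s))&\text{if }N(s)\ge1.\end{cases}$$
In both cases this says $QZ(s)\ge\psi^{-1}(N(s))$. ∎

*Proof of Theorem 2.* At $s=0$, Lemma 3 gives $QZ(0)\ge1/e$, that is, $L(0)\le1+\ln Q$. Integrate by parts in Lemma 2 and apply Lemma 3. As $Z$ is nondecreasing and $\psi\ge0$ on $[1/e,\infty)$,
$$1\ge Q-\int_0^1N\,dZ\ge Q-\frac1Q\int_{1/e}^Q\psi(x)\,dx=Q-\frac1Q\left(\frac1e+\frac{Q^2-1}{2}\right).$$
This rearranges to $(Q-1)^2\le2/e$. By (4), $\mathrm{Rev}(M)/B\le2+\ln Q\le\gamma$.

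For tightness, let $w=1/(1+\sqrt{2/e})$ and $a=w/e$, and define
$$Y(s)=\begin{cases}a+s&\text{if }0\le s\le w-a,\\ \sqrt{w^2+2w(s-w+a)}&\text{if }w-a\le s\le1.\end{cases}$$
Then $Y'=\min\{1,w/Y\}$, so $Y$ is concave. The choice of $w$ gives $Y(1)^2=2w-(1-2/e)w^2=1$. Let $I(s)=\int_0^s1/Y$. We have $I(w-a)=\ln(w/a)=1$, and $I=Y/w$ on $[w-a,1]$. Hence $Y'I\le1$ everywhere.

Take the staircase instance with $\pi_j=1/k$, $y_j=Y(j/k)$ and $h_j=y_1/y_j$ for $j\ge1$. Its price vector has $r_2\le1=y_k$, so $\mathrm{Opt}\ge\mathrm{Rev}(r)$ by Lemma 1. In (2), $\mathrm{NR}=y_1$, and the term $j=1$ of FR is also $y_1$. For $j\ge2$,
$$r_j\sum_{l\le j}\pi_lh_l\le y_1\,Y'\!\left(\tfrac{j-1}k\right)\left(I\!\left(\tfrac{j-1}k\right)+\frac1{ka}\right)\le y_1\left(1+\frac1{ka}\right).$$
So $B/y_1\to1$ as $k\to\infty$. Meanwhile,
$$\frac{\mathrm{Rev}(r)}{y_1}=1+\sum_{j=2}^k\frac{y_j-y_{j-1}}{y_j}\longrightarrow1+\ln\frac1a=\gamma.\qquad∎$$

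The quantities in (2) are continuous in $h$. Rounding $h$ to rationals and duplicating types therefore gives the same lower bound with equally likely buyer types, as in [1].

### 3.2 Randomized refunds

With random refunds, a buyer's payment is no longer a function of her keep probability. We instead bound each type's payment using only the smallest fee and the smallest price.

**Theorem 3.** *For arbitrary buyer types, every rebuy-proof menu, randomized or not, earns at most $2.76B$.*

*Proof.* If the smallest price is zero, so is the revenue. Otherwise scale it to $1$. All refunds then lie in $[0,1]$. Let $a\in[0,1]$ be the smallest fee.

Fix an active type with mean $\mu$, utility $U\ge0$ and expected payment $y$. Let $z(v)$ be her probability of keeping the item at value $v$, so that $y=\mathbb E[vz]-U$. Put
$$\bar v=\min\{v,1\},\qquad\nu=\min\{\mu,1\},\qquad b=\min\{a,\mathbb E(v-1)^+\}.$$
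We use three facts.

- She could buy at price $1$ and always keep the item. So $U\ge\mu-1$, and $y\le\nu$.
- She could pay the smallest fee and keep the item when $v>1$. So $U\ge\mathbb E(v-1)^+-a$, and $y\le b+\mathbb E[\bar vz]$.
- Given $v$, her expected payment is at least her fee, and also at least $1-(1-z(v))$. So $y\ge\mathbb E\max\{a,z\}\ge a$.

Considering $z\le a$ and $z\ge a$ separately shows that
$$2\bar vz-\max\{a,z\}\le a(2\bar v-1)+(1-a)(2\bar v-1)^+.$$
Write $y=2y-y$ and use the last two facts, together with $b\le a$. We obtain
$$y\le a+2a(\mathbb E\bar v+b-a)+2(1-a)\,\mathbb E(\bar v-\tfrac12)^+.$$
We claim that
$$y\le a+2a(\nu-a)+2(1-a)\,\mathbb E(\bar v-\tfrac12)^+.\tag{6}$$
Since $\mathbb E\bar v+b\le\mu$, this is immediate if $\mathbb E\bar v+b\le1$. Otherwise $\nu=1$ and $\mathbb E\bar v\ge1-a$. The right side of (6) is then at least $a+2a(1-a)+(1-a)(1-2a)=1\ge y$.

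Now average over types. Active types have $\mu_t\ge a$, so $a\Pr[\text{active}]\le B$. For $a>0$, integrating $\Pr[\mu_t\ge x]\le B/x$ over $[a,1]$ bounds the contribution of $\nu-a$ by $B\ln(1/a)$. Likewise $\Pr[v\ge x]\le B/x$ bounds that of $(\bar v-\frac12)^+$ by $B\ln2$. From $y\le\nu$ and (6),
$$\frac{\mathrm{Rev}(M)}B\le1+\min\left\{\ln\frac1a,\ \ 2a\ln\frac1a+2(1-a)\ln2\right\},$$
where the minimum is read as $2\ln2$ when $a=0$. For $a\ge e^{-1.76}$, the first entry is at most $1.76$. The second entry increases on $[0,1/(2e)]$, which contains $e^{-1.76}$, and at $a=e^{-1.76}$ it is below $1.754$. ∎

Together with Proposition 1, this shows that rebuying can reduce the optimal revenue by a factor $\Omega(k)$ with $k$ ordered item types, even if the seller responds with randomized refunds.

## 4 Menu size

A deterministic option collects at most NR through its fee and at most FR through its unclaimed refund. So a deterministic menu with $c$ options earns at most $2cB$. By Proposition 1, no bounded menu size gives a constant approximation when rebuying is impossible. Rebuy-proof menus can be compressed much further.

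### 4.1 A single option

**Theorem 4.** *For arbitrary buyer types and every deterministic rebuy-proof menu $M$, some single deterministic option earns at least $\frac35\mathrm{Rev}(M)$.*

The idea is to keep the smallest fee and choose a refund low enough that no buyer leaves. We do not claim that $3/5$ is tight.

*Proof.* Normalize $M$. If $a=1$, its tariff is that of a no-refund price, so assume $a<1$. Let
$$\kappa=\frac a{1-a},\qquad A=a\Pr[\text{active}],\qquad\Lambda=\mathrm{Rev}(M)-A.$$
No type pays more than $1$, so $A\ge\kappa\Lambda$. Let $D(x)=\Pr[\text{active and }v\ge x]$ and $\Gamma=\max_{x\le1-a}xD(x)$.

Concavity gives $Y(s)\ge a+(1-a)s$. So for $x\le1-a$, every active type accepts the option $(a+x,x)$ when it is offered alone. The best such option earns at least $A+\Gamma$.

Put $\beta=(1-a)/2$. For an active type, (5) with $\tau=1$ gives
$$Y(s_t)-a\le\beta s_t+\int_\beta^1\Pr[v\ge x\mid t]\,dx,$$
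and $\beta s_t\le(Y(s_t)-a)/2$. Averaging, and splitting the integral at $1-a$, we get $\Lambda/2\le\int_\beta^1D\le\Gamma(\ln2+\kappa)$. By the AM–GM inequality,
$$\frac25A+\Gamma\ge\Lambda\left(\frac{2\kappa}5+\frac1{2(\kappa+\ln2)}\right)\ge\Lambda\left(\frac2{\sqrt5}-\frac{2\ln2}5\right)\ge\frac35\Lambda.$$
Hence $A+\Gamma\ge\frac35(A+\Lambda)$. ∎

### 4.2 Near-optimal menus with small size

**Theorem 5.** *(a) For arbitrary buyer types, every $\varepsilon\in(0,1)$ and every deterministic rebuy-proof menu $M$, some deterministic rebuy-proof menu with $O(1/\varepsilon)$ options earns at least $(1-\varepsilon)^2\mathrm{Rev}(M)$.*

*(b) For every $c\ge1$ there is an instance with ordered buyer and item types in which every deterministic menu with at most $c$ options earns at most $\left(1-\frac1{1024c}\right)\mathrm{Opt}$.*

For (a), we approximate the tariff by a polygon and then discount all payments. Polygon approximation was used to bound menu size in [18]. The discounting step is the standard argument attributed to Nisan (see [5]). Rebuy-proofness is what makes the polygon's *relative* error small.

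*Proof.* (a) Normalize $M$. The function $1-\rho$ is nonnegative and nondecreasing, with integral $a$. So on $[0,\frac12]$ the slope $\rho$ varies by at most $2a$, while $Y\ge a$. On $[\frac12,1]$ it varies by at most $1$, while $Y\ge\frac12$.

We can therefore cut each half into $O(1/\varepsilon)$ intervals of length at most $\varepsilon$, in whose interiors $\rho$ varies by at most $\varepsilon$ times the minimum of $Y$ on that half. For each interval, retain one option that attains $Y$ at an interior point where $Y$ is differentiable. The retained options have a tariff $\hat Y$ with $Y\le\hat Y\le(1+\varepsilon^2)Y$. Multiply their prices and refunds by $1-\varepsilon$. The resulting menu is rebuy-proof.

Let a type choose $s$ under the old menu and $s'$ under the new one, treating non-purchase as a choice with $W_t=Y=\hat Y=0$. Adding the two optimality conditions gives
$$Y(s')-(1-\varepsilon)\hat Y(s')\ge Y(s)-(1-\varepsilon)\hat Y(s).$$
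The left side is at most $\varepsilon Y(s')$, and the right side is at least $\varepsilon(1-\varepsilon)Y(s)$. Her new payment $(1-\varepsilon)\hat Y(s')$ is thus at least $(1-\varepsilon)^2Y(s)$.

(b) Take the staircase instance with $k=16c$, uniform $\pi$ and $\theta$, $r_1=k$, and $r_j=1-j/(2k)$ for $j\ge2$. Since $r_2\le1\le y_k$, we have $\mathrm{Opt}=\mathbb E\mu_\theta\le2$. Under any menu, $\mu_\theta$ minus the payment of type $\theta$ equals her utility $U_\theta$ plus the expected value $w_\theta$ of the items she does not keep. The utility $U_\theta$ is nondecreasing in $\theta$.

Fix a menu with at most $c$ options. Of the $k/2$ types with $k/4<\theta\le3k/4$, at most $4c=k/4$ have $r_\theta$ at distance less than $1/k$ from some refund. Consider any of the others.

If she is inactive or her refund exceeds $r_\theta$, she does not keep item $\theta$, so $w_\theta\ge1/(2k)$. Otherwise her refund is at most $r_\theta-1/k=r_{\theta+1}-1/(2k)$. Type $\theta+1$ can buy the same option, so $U_{\theta+1}-U_\theta\ge1/(2k^2)$. This increment is part of the utility of every higher type, and there are at least $k/4$ of them.

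Each of these types thus makes a separate contribution of at least $1/(8k)$ to $\sum_\theta(U_\theta+w_\theta)$. The sum is at least $1/32$, so the revenue is at most $\mathrm{Opt}-1/(32k)=\mathrm{Opt}-1/(512c)$. ∎

## 5 Computing the optimal menu with ordered types

In this section all input numbers are rationals written in binary.

### 5.1 Hardness

**Theorem 6.** *It is NP-hard to decide whether some deterministic rebuy-proof menu reaches a given revenue. This holds even for equally likely, ordered buyer types and ordered item types.*

The constraint $r_2\le y_k$ acts as a knapsack constraint. To support a high refund, the seller must overprice some of the worse item types. We arrange that each overpriced item costs revenue in proportion to the slack it creates, so the seller wants to meet the constraint exactly.

*Proof.* We reduce from PARTITION, with positive integers $x_3,\dots,x_k$, where $k\ge3$. Let $\pi_1=\pi_2=1/4$, and $\pi_j=x_j/(2\sum_lx_l)$ for $j\ge3$. The question is whether some $J\subseteq\{3,\dots,k\}$ has $\sum_{j\in J}\pi_j=1/4$. Set
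$$K=4k,\qquad m=K+5,\qquad d_j=K-2j,\qquad H=3K-1-4\sum_{j\ge3}\pi_jd_j.$$
For $j\ge3$ we have $2k\le d_j\le K-6$, so $H>K$. There are $m$ equally likely buyer types, with
$$v(i,1)=H,\qquad v(i,2)=K\cdot\mathbf 1[i\le K],\qquad v(i,j)=\begin{cases}d_j+1&i<d_j\\ d_j&i=d_j\\ 0&i>d_j\end{cases}\quad(j\ge3).$$
These values are nonincreasing in both arguments.

In this proof put $v(0,j)=0$, and let $c_j=\max_n(n+1)v(n,j)$. Then $c_1=(m+1)H$ and $c_2=(K+1)K$. For $j\ge3$ we have $c_j=d_j(d_j+1)$, attained exactly at $n\in\{d_j-1,d_j\}$. The target revenue is $\Phi^*/m$, where $\Phi^*=\sum_j\pi_jc_j-K>0$. For a price vector $r$, define
$$\Phi=m\,\mathrm{Rev}(r)+y_k-r_2=\sum_j\pi_j(n_j+1)r_j-r_2.$$

Suppose that $J$ exists. Take $r_1=H$, $r_2=K$, and $r_j=d_j+\mathbf 1[j\in J]$ for $j\ge3$. Then $y_k=K=r_2$. For each type $i$, the items with $v(i,j)\ge r_j$ form a prefix, which she selects. So $n_1=m$, $n_2=K$ and $n_j=d_j-\mathbf 1[j\in J]$. This gives $m\,\mathrm{Rev}(r)=\Phi=\Phi^*$.

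Conversely, suppose that $r_2\le y_k$ and $m\,\mathrm{Rev}(r)\ge\Phi^*$. Then $\Phi\ge\Phi^*$ and $n_1\ge1$. Let $\delta_j=\pi_j\bigl(c_j-(n_j+1)v(n_j,j)\bigr)\ge0$. Applying (1) to each block with $n_j\ge1$ gives
$$\Phi\le\sum_j\pi_jc_j-\sum_j\delta_j+\sum_{j:\,n_j=0}\pi_jr_j-r_2.$$
The last two terms together are nonpositive, so $\sum_j\delta_j\le K$. The bound $\delta_1\le K$ forces $n_1>K$, and $\delta_2\le K$ forces $K-4\le n_2\le K$.

If $n_3>d_3$, then (1), applied to the suffix that starts at item 3, gives $r_3=0$. In that case $n_j=n_3$ for all $j\ge3$, and $\sum_j\delta_j\ge\frac12(2k)^2>K$, a contradiction. So $n_3\le d_3<n_2<n_1$. Items 1 and 2 therefore form singleton blocks, and $r_2\le K$.

Now apply (1) again, to every block with $n_j\ge1$ except $\{2\}$:
$$\Phi-\Phi^*\le-\delta_1+\left[\frac{n_2-3}4\,r_2-\frac{K-3}4\,K\right]+\sum_{j\ge3}\bigl(\pi_jr_j\mathbf 1[n_j=0]-\delta_j\bigr).$$
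Every term on the right is nonpositive. A summand with $n_j=0$ is strictly negative, because $r_j\le K<c_j$. Since $\Phi\ge m\,\mathrm{Rev}(r)\ge\Phi^*$, all terms vanish, each of these uses of (1) is tight, and $y_k=r_2$.

It follows that $r_1=H$, $r_2=K$, and $n_j\in\{d_j-1,d_j\}$ for $j\ge3$. These counts are distinct, so all blocks are singletons and $r_j=v(n_j,j)\in\{d_j,d_j+1\}$. The equation $y_k=K$ now says that $J=\{j\ge3:r_j=d_j+1\}$ has $\sum_{j\in J}\pi_j=1/4$. ∎

### 5.2 A dynamic program to compute a near-optimal menu

Assume that the buyer types are ordered. Cut $[0,1]$ at $1/2$ and at every breakpoint of every quantile function $v_t$, and treat the pieces as item types. This puts the instance in the form of Section 2.3, with polynomially many item types. Let $v_{\max}$ be the largest value.

A *plan* consists of a cap $R\ge0$ and integers $m\ge n_1\ge\dots\ge n_k\ge0$ with $n_1\ge1$. It defines a price vector by $\hat r_1=v(n_1,1)$ and
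$$\hat r_j=\min\{\hat r_{j-1},\ v(n_j,j),\ R\},$$
where the second entry is omitted if $n_j=0$, and the third is omitted if $n_j=n_1$. The plan is *feasible* if $\sum_j\pi_j\hat r_j\ge R$. Its *value* is $\sum_j\pi_j\hat r_jF_{n_j}$.

**Lemma 4.** *A feasible plan can be turned in polynomial time into a deterministic rebuy-proof menu that earns at least its value. Conversely, for every deterministic rebuy-proof menu with positive revenue, some feasible plan with $R\le v_{\max}$ has value at least that revenue.*

*Proof.* Take a feasible plan. A type $i\le n_j$ has $v(i,l)\ge\hat r_l$ for all $l\le j$, so she keeps item $j$ under $\hat r$. Hence the types $i\le n_1$ together pay at least the plan's value.

Let $g$ be the last index with $n_g=n_1$. Replace $\hat r_j$ by $\min\{\hat r_j,R\}$ for $2\le j\le g$, and raise $\hat r_1$ so that $y_g$ is unchanged. The vector stays nonincreasing. The sums $y_j$ weakly increase for $j<g$ and are unchanged for $j\ge g$. Each type $i\le n_1$ selected an index at least $g$, so her selection and payment are unchanged. The new vector has $r_2\le R\le y_k$, and Lemma 1 gives the menu.

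Conversely, let $r$ have positive revenue and $r_2\le y_k$. Take the plan with the counts $n_j$ of $r$ and with $R=r_2$. We show by induction over the blocks that $\sum\pi_j\hat r_j\ge\sum\pi_jr_j$ on each block, and that $\hat r_j\ge r_j$ at its last item.

On a block with count $n$ we have $\hat r_j=\min\{\kappa,v(n,j)\}$, or $\hat r_j=\kappa$ if $n=0$. Here $\kappa=\infty$ on the first block. On a later block, $\kappa$ is the minimum of $R$ and the entry of $\hat r$ just before the block, so by induction $\kappa\ge r_j$ throughout the block. The items with $\hat r_j<\kappa$ form a suffix on which $\hat r_j=v(n,j)$. If this suffix is nonempty, apply (1) to it and to its last item alone. Both claims follow.

The plan is therefore feasible, and its value is at least $\mathrm{Rev}(r)$. Replacing $R$ by $\min\{R,v_{\max}\}$ does not change $\hat r$. ∎

**Theorem 7.** *For ordered buyer types and $\varepsilon\in(0,1)$, a deterministic rebuy-proof menu with revenue at least $(1-2\varepsilon)\mathrm{Opt}$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

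For a fixed cap, choosing a plan is a path problem with one resource constraint. We solve it by the usual rounding of the objective [10].

*Proof.* We can compute $B$, and $B\le\mathrm{Opt}\le3B$ by Theorem 2. In any plan, the items with $n_j=n_1$ contribute at most NR to the value, and the remaining items contribute at most $R$. So the best no-refund price is within $\varepsilon B$ of every plan with $R\le\varepsilon B$.

Multiplying $R$ by $\lambda\le1$ multiplies every $\hat r_j$ by at least $\lambda$. This preserves feasibility and at least a $\lambda$ fraction of the value. At a loss of at most $\varepsilon\mathrm{Opt}$, we may therefore restrict the remaining caps to the polynomially many numbers $R=\varepsilon B(1+\varepsilon)^\ell\le v_{\max}$ with integer $\ell\ge0$.

For each such $R$ and each $n_1$, process the items in order. Round each term $\pi_j\hat r_jF_{n_j}$ down to a multiple of $\varepsilon B/k$. A state records $j$, $n_j$, $\hat r_j$ and the rounded value so far. For each state, store the largest attainable $\sum_{l\le j}\pi_l\hat r_l$. A transition chooses $n_{j+1}\le n_j$, which determines $\hat r_{j+1}$.

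Each $\hat r_j$ is either $R$ or one of the $mk$ input values. By Lemma 4, feasible plans have value at most $3B$, so only $O(k/\varepsilon)$ rounded values are needed. The table thus has polynomial size, and rounding loses at most $\varepsilon B$.

Among the final states whose stored sum is at least their cap, take one with the largest rounded value, and convert its plan into a menu by Lemma 4. Output the best no-refund price instead if it earns more, or if there is no such state. ∎

## References

1. S. Alaei, S. Chawla, Z. Huang, A. Makhdoumi, A. Malekian. Deterministic refund mechanisms. arXiv:2507.04148 (2025).
2. M. Babaioff, N. Immorlica, B. Lucier, S. M. Weinberg. A simple and approximately optimal mechanism for an additive buyer. FOCS (2014).
3. D. Bergemann, F. Castro, G. Weintraub. The scope of sequential screening with ex post participation constraints. J. Econ. Theory 188 (2020).
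4. P. Briest, S. Chawla, R. Kleinberg, S. M. Weinberg. Pricing lotteries. J. Econ. Theory 156 (2015).
5. S. Chawla, J. Hartline, R. Kleinberg. Algorithmic pricing via virtual valuations. EC (2007).
6. S. Chawla, R. Rezvan, Y. Teng, C. Tzamos. Pricing ordered items. STOC (2022). arXiv:2106.04704.
7. S. Chawla, Y. Teng, C. Tzamos. Buy-many mechanisms are not much better than item pricing. EC (2019).
8. P. Courty, H. Li. Sequential screening. Rev. Econ. Stud. 67 (2000).
9. R. Deb, M. Said. Dynamic screening with limited commitment. J. Econ. Theory 159 (2015).
10. R. Hassin. Approximation schemes for the restricted shortest path problem. Math. Oper. Res. 17 (1992).
11. T. Hinnosaar, K. Kawai. Robust pricing with refunds. RAND J. Econ. 51 (2020).
12. R. Inderst, G. Tirosh. Refunds as a metering device. MPRA Paper 53846 (2011).
13. D. Krähmer, R. Strausz. Optimal sales contracts with withdrawal rights. Rev. Econ. Stud. 82 (2015).
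14. H. Li, X. Shi. Stochastic sequential screening. University of Toronto Working Paper 793 (2025).
15. Q. Lyu. Optimal refund mechanism with consumer learning. arXiv:2404.14927 (2024).
16. C. Papadimitriou, G. Pierrakos, C.-A. Psomas, A. Rubinstein. On the complexity of dynamic mechanism design. SODA (2016). arXiv:1407.5373.
17. S. Sanguanmoo. Robustness and simple contracts in sequential screening. arXiv:2612.50867 (2027).
18. R. Saxena, A. Schvartzman, S. M. Weinberg. The menu complexity of "one-and-a-half-dimensional" mechanism design. SODA (2018).
19. M. Weitzman. Optimal search for the best alternative. Econometrica 47 (1979).

## A Proofs for Section 2

*Proof of Theorem 1.* We use a reservation price in the style of Weitzman [19]. Let $\sigma_i$ be the largest $x\ge0$ with $\mathbb E\max\{x,R_i\}\le p_i$. It exists because the fee is nonnegative, and equality holds at $\sigma_i$. Let $\sigma=\min_i\sigma_i$, attained by option $j$. Define $M'$ by
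$$R_i'=\min\{R_i,\sigma\},\qquad p_i'=p_i-\mathbb E(R_i-\sigma)^+.$$
The fees are unchanged. Since $p_i\ge\mathbb E\max\{\sigma,R_i\}$, every new price is at least $\sigma$. Every new refund is at most $\sigma$, so $M'$ is rebuy-proof. If $M$ is already rebuy-proof, then $\sigma_i=p_i$ for all $i$, and $M'=M$.

Consider a buyer facing $M$ who knows $v$ and does not hold the item. A purchase of option $i$ that she keeps on an event $E$ has expected cost
$$p_i-\mathbb E[R_i\mathbf 1_{E^c}]\ge\mathbb E\max\{\sigma,R_i\}-\mathbb E[R_i\mathbf 1_{E^c}]\ge\sigma\Pr[E].$$
Summing over her purchases, any strategy that ends with the item with probability $x$ costs at least $\sigma x$.

This bound is attained. By maximality of $\sigma_j$ and finiteness of the support, $\Pr[R_j\le\sigma]>0$. She can buy option $j$ repeatedly until $R_j\le\sigma$, and then keep the item. Each round costs $\sigma\Pr[R_j\le\sigma]$ in expectation, so the expected total is $\sigma$.

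Now suppose her first purchase is option $i$. Returning the item and leaving costs the fee in expectation. Once $R_i$ is realized, the cheapest way to end with the item with probability $x$ costs an additional $\min\{R_i,\sigma\}\,x$. This is exactly her problem after a single purchase of option $i$ from $M'$. The two settings therefore have the same optimal pairs of allocation and expected payment, and hence the same revenue. ∎

*Proof of Lemma 1.* (a) For $i<i'$, the objective of type $i$ minus that of type $i'$ is nondecreasing in $j$. So the largest maximizer of type $i$ is at least that of type $i'$, which proves the first claim. On a block with count $n\ge1$, type $n$ selects exactly the last item of the block. She weakly prefers this to stopping just before $J$, which is (1).

(b) Let $\Pi_j=\pi_1+\dots+\pi_j$. Given a menu with tariff $Y$, set $y_0=0$ and $y_j=Y(\Pi_j)$ for $j\ge1$. Since $Y$ is concave and nondecreasing with $Y(0)\ge0$, the numbers $r_j=(y_j-y_{j-1})/\pi_j$ form a price vector.

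Each $W_i$ is linear between consecutive points $\Pi_j$, so $W_i-Y$ is convex there. Its largest maximizer, which carries the largest payment, is therefore $0$ or some $\Pi_j$. Buying and always returning is never better than not buying, and the two tie only when both cost nothing. So the menu and $r$ earn the same revenue. Moreover, $r_2$ is an average of refunds and $y_k$ is the smallest price. A rebuy-proof menu thus gives $r_2\le y_k$.

Conversely, given $r$, offer for each $j\ge2$ the option whose tariff is the line through $(\Pi_{j-1},y_{j-1})$ and $(\Pi_j,y_j)$. Its refund is $r_j$. The polygon through the origin and the points $(\Pi_j,y_j)$ is concave, so each of these lines lies weakly above it. Hence all fees are nonnegative, all prices are at least $y_k$, and $Y(\Pi_j)=y_j$ for $j\ge1$. By the previous paragraph the menu earns $\mathrm{Rev}(r)$. Its largest refund is $r_2$, so it is rebuy-proof if $r_2\le y_k$. ∎
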